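# Transitive Codes Achieve Capacity on Erasure Channels for Almost All Blocklengths Without Small Prime Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which blocklengths does a transitive permutation group guarantee that linear codes achieve capacity on the erasure channel under bit-MAP decoding? We show that two conditions suffice, over any fields and for any limiting rate in $(0,1)$. The blocklengths should eventually have no bounded prime factor, and no divisor that is the index of a proper subgroup of bounded order in a non-abelian finite simple group. Among integers without small prime factors, the second condition excludes a vanishing proportion. The proof applies to all matroids, and for matroids both conditions are necessary.

The method also shows that the left ideals in the group algebras of a sequence of finite groups, abelian or not, all achieve capacity if and only if the least prime factor of the group order tends to infinity. Primitive groups of growing degree force capacity unless a subsequence has non-abelian socles and bounded point stabilizers, a case that contains binary linear counterexamples. The main tools are hypercontractivity and orderings of the code symbols that look the same from almost every position.

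**Index Terms:** capacity-achieving codes, erasure channels, EXIT functions, group codes, MAP decoding, matroids, transitive groups.

## I. Introduction

Shannon showed that random codes achieve capacity [1]. On erasure channels, symmetry can take the place of randomness. Kumar and Pfister [2] and, independently, Kudekar, Mondelli, Şaşoğlu, and Urbanke [3] found that a doubly transitive permutation group is enough; see also [4].

Transitivity alone is not enough, since a direct sum of repetition codes of length two is transitive and stays away from capacity. Kumar and Pfister therefore conjectured a version with additional conditions on the minimum distances [2, Section V-B]. But the example needs an even blocklength. This suggests asking whether a condition on the *blocklength* can replace every further condition on the code. Our main result is that it can.

**Theorem.** Consider a sequence of transitive linear codes, over arbitrary finite fields, whose rates converge to some $r\in(0,1)$. Suppose that, for every $m$, only finitely many of the blocklengths are divisible by

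- a prime that is at most $m$, or
- the index of a proper subgroup of order at most $m$ in a non-abelian finite simple group.

Then the sequence achieves capacity on the erasure channel under bit-MAP decoding.

Divisors of the second kind are rare, so the theorem covers almost all blocklengths without small prime factors (Corollary 14). Erasure performance depends only on the matroid of a code, and for matroids the hypothesis is necessary as well as sufficient (Theorem 13). For linear codes, the first condition is necessary. We do not know whether the second is.

The second condition can be dropped, and an explicit bound given, when the group is regular or solvable or the blocklength is a prime power. This covers *group codes*, by which we mean left ideals in a group algebra, and determines exactly which sequences of groups have only capacity-achieving group codes (Corollary 11). We also determine which primitive groups force all invariant matroids to achieve capacity (Theorem 15).

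The closest earlier result is due to Kumar, Calderbank, and Pfister [5]. They relaxed double transitivity to the requirement that the stabilizer of one position have only large orbits on the others, and applied this to cyclic codes through the Frobenius map. Natarajan and Krishnan applied the same criterion to Berman codes [6]. Other arguments use nesting [7] or a tensor structure [8]. Here the stabilizer may be trivial, and no such structure is assumed.

With a trivial stabilizer, a few positions may have a large influence on the recovery of a given symbol. We order the positions and divide the influential ones into a past and a future. If the code is far from capacity, the chain rule shows that revealing the past cannot guarantee recovery and that erasing the future cannot guarantee failure. Hypercontractivity shows that one of the two must nearly hold. These statements conflict when almost all positions see the same past.

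Several ingredients have precedents. Lemma 4 adapts the proof of Friedgut's junta theorem [9], using the monotone coupling of two biased measures as in Lifshitz [10]. Ordering a group to control its group ring goes back to Higman [11] and Burns and Hale [12]. Our use of Dirichlet's theorem is the rectification principle of additive number theory [13]. Finite graphs with nearly homogeneous orders were used in distributed computing by Göös, Hirvonen, and Suomela [14]. The matroids in the converse come from a predimension in the style of Hrushovski [15].

Section II reviews EXIT functions. Section III proves a sufficient condition for capacity and gives an obstruction to it. Section IV applies both, and Sections V and VI contain open problems and concluding remarks. Corollary 14 and Theorems 13 and 15 depend on the classification of finite simple groups.

## II. Preliminaries

We use the following conventions.

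- Positions form a set $\Omega$ of size $N\ge2$.
- $A_p\subseteq\Omega$ contains each position independently with probability $p$.
- $G_o$ is the stabilizer of a position $o$ in a permutation group $G$. A transitive group is *regular* if $G_o$ is trivial.
- Graphs are simple and undirected, and logarithms are natural.
- "Bit-MAP" means symbol-MAP when the field is not binary.

### A. MAP EXIT Functions

For a linear code, let $\operatorname{rk}(B)$ be the dimension of its projection onto $B\subseteq\Omega$. This function is integer-valued, non-decreasing, and submodular, with $0\le\operatorname{rk}(B)\le|B|$. Any function with these properties defines a *matroid*, and all definitions below apply to matroids.

The rate is $r=\operatorname{rk}(\Omega)/N$. Put
$$\kappa(A)=\operatorname{rk}(\Omega)-\operatorname{rk}(\Omega\setminus A),\qquad f_i(A)=\kappa(A\cup\{i\})-\kappa(A\setminus\{i\}).$$
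For a code, $\kappa(A)$ is the dimension of the subcode supported on $A$. The function $f_i$ is boolean and non-decreasing. It equals $1$ when symbol $i$ cannot be recovered from the other symbols outside $A$.

The average EXIT function is
$$h(p)=\frac1N\sum_i\mathbb E f_i(A_p),$$
and the bit erasure probability is $ph(p)$. For $i\ne j$, the influence of $j$ on $i$ is
$$I_{ij}(p)=\mathbb E\big[f_i(A_p\cup\{j\})-f_i(A_p\setminus\{j\})\big].$$
It is an expected second difference of $\kappa$, so $I_{ij}=I_{ji}$.

Differentiating $\mathbb E\kappa(A_p)$ gives $Nh(p)$, which is the area theorem [16]. Thus
$$\alpha(p)\triangleq\int_0^ph=\frac{\mathbb E\kappa(A_p)}N,\qquad \beta(p)\triangleq\int_p^1(1-h)=1-p-r+\alpha(p).\tag{1}$$

### B. Permutation Groups

A matroid is *$G$-invariant* if $G$ preserves $\operatorname{rk}$, and *transitive* if this holds for a transitive $G$. Permutation automorphisms of a code preserve $\operatorname{rk}$, as do the permutations underlying its monomial and semilinear automorphisms. For a transitive matroid and any position $o$,
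$$h(p)=\mathbb Ef_o(A_p),\qquad h'(p)=\sum_{j\ne o}I_{oj}(p).\tag{2}$$

### C. Capacity-Achieving Codes

A sequence with rates $r_n\to r\in(0,1)$ *achieves capacity under bit-MAP decoding* if $ph^{(n)}(p)\to0$ for every $p<1-r$.

**Definition 1.** The *gap* of a matroid of rate $r$ is $\gamma=\alpha(1-r)=\beta(1-r)$.

Note that $\gamma\le\min\{r,1-r\}$. For $0<\delta\le1-r$, monotonicity of $h$ gives
$$\delta\,h(1-r-\delta)\le\gamma\le h(1-r-\delta)+\delta.$$
Hence a sequence with $r_n\to r\in(0,1)$ achieves capacity if and only if $\gamma_n\to0$. Also, any sequence with $\gamma_n\not\to0$ has a subsequence whose rates converge in $(0,1)$ and which does not achieve capacity.

**Proposition 2.**

a) A direct sum of repetition codes of length $\ell\ge2$ has $\gamma\ge1/(4\ell)$.

b) If a transitive matroid has a set $B$ with $\operatorname{rk}(B)<|B|\le w$, then $\gamma\ge r^w/w$.

*Proof:* In a), $h(p)=p^{\ell-1}$ and $r=1/\ell$, so $\gamma=(1-1/\ell)^\ell/\ell$. In b), some element of $B$ can be recovered from the others. By (2), $1-h(p)\ge(1-p)^{w-1}$. Integrate over $[1-r,1]$. ∎

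## III. Sharp Thresholds for EXIT Functions via Orderings

### A. Past and Future

**Lemma 3.** Fix a total order on $\Omega$. For each $i$, let $R_i$ be a set of positions before $i$ and $S_i$ a set of positions after $i$. Then
$$\alpha(p)\le\frac1N\sum_i\mathbb Ef_i(A_p\setminus R_i),\qquad \beta(p)\le\frac1N\sum_i\mathbb E\big[1-f_i(A_p\cup S_i)\big].$$

*Proof:* Let $L_i$ be the set of all positions after $i$. Building a set $A$ in decreasing order gives
$$\kappa(A)=\sum_{i\in A}f_i(A\cap L_i)\le\sum_if_i(A\setminus R_i).$$
Adding the remaining positions to $A$ in decreasing order gives
$$|\Omega\setminus A|-\kappa(\Omega)+\kappa(A)=\sum_{i\notin A}\big[1-f_i(A\cup L_i)\big]\le\sum_i\big[1-f_i(A\cup S_i)\big].$$
Take expectations and use (1). ∎

The next lemma requires hypercontractivity for biased measures. For $0<a<1$, the functions $\prod_{j\in V}(x_j-a)/\sqrt{a(1-a)}$ form an orthonormal basis under the product Bernoulli$(a)$ measure. Write $\hat g_a(V)$ for the coefficients of $g$, and let $U_\rho$ multiply the coefficient of $V$ by $\rho^{|V|}$. Then
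$$\|U_{e^{-t}}g\|_2\le\|g\|_{1+e^{-4\lambda t}},\qquad \lambda=\frac{1-2a}{\log((1-a)/a)},\tag{3}$$
with $\lambda=1/2$ at $a=1/2$. This is the dual, tensorized form of [17, Theorems 3.5 and A.2]. The inequality $\log x\le(x-1/x)/2$ for $x\ge1$ shows that $\lambda\ge2a(1-a)$.

**Lemma 4.** Let $f$ be a non-decreasing boolean function, and let $R$ and $S$ be disjoint sets of its variables. Suppose $0<\delta\le a$ and $b=a+\delta<1$. Let $I_j$ be the influence of variable $j$ at density $a$. Then
$$\Big(\mathbb Ef(A_a\setminus R)\cdot\mathbb E\big[1-f(A_b\cup S)\big]\Big)^2\le\sum_{j\notin R\cup S}I_j^{\,1+\delta/2}.$$

*Proof:* Put $J=R\cup S$. Couple $X\sim A_a$ and $Y\sim A_b$, independently across variables, so that $X\subseteq Y$. The two indicators of a variable have correlation
$$\rho=\sqrt{\frac{a(1-b)}{b(1-a)}}.$$
Obtain $Y'$ from $Y$ by resampling the variables outside $J$. Since $f(X)f(Y)=f(X)$,
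$$\mathbb E\big[f(X)(1-f(Y'))\big]=\mathbb E[f(X)f(Y)]-\mathbb E[f(X)f(Y')]=\sum_{V\not\subseteq J}\rho^{|V|}\hat f_a(V)\hat f_b(V).\tag{4}$$

By monotonicity, $f(X)\ge f(X\setminus R)$ and $1-f(Y')\ge1-f(Y'\cup S)$. The first lower bound depends on $X\cap S$ and $X\setminus J$. The second depends on $Y\cap R$ and $Y'\setminus J$. They are therefore independent, and (4) is at least the product of expectations in the statement.

Let $\partial_jf(A)=f(A\cup\{j\})-f(A\setminus\{j\})$. This is a boolean function with mean $I_j$ at density $a$. By Cauchy–Schwarz and Parseval, the square of (4) is at most
$$\sum_{j\notin J}\sum_{V\ni j}\rho^{2|V|}\hat f_a(V)^2=\rho^2a(1-a)\sum_{j\notin J}\|U_\rho\partial_jf\|_2^2.$$
Put $t=\log(1/\rho)$. As $b\le2a$,
$$t\ge\frac{1-\rho^2}2=\frac{\delta}{2b(1-a)}\ge\frac{\delta}{4a(1-a)},$$
so $4\lambda t\ge2\delta$. Now (3) gives
$$\|U_\rho\partial_jf\|_2^2\le I_j^{\,2/(1+e^{-2\delta})}=I_j^{\,1+\tanh\delta}\le I_j^{\,1+\delta/2}.\qquad∎$$

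### B. Orderable Groups

Lemma 3 bounds two averages from below, whereas Lemma 4 concerns a single position. The following property lets us combine them.

**Definition 5.** A transitive group $G$ is *$k$-orderable* if, for every $G$-invariant graph on $\Omega$ of degree at most $k$, there is a total order on $\Omega$ with the following property. If $R_i$ is the set of neighbors of $i$ that precede $i$, then all but at most $N/k$ of the pairs $(i,R_i)$ lie in a single $G$-orbit.

A doubly transitive group is $k$-orderable for $k<N-1$, because the only such graph has no edges.

**Theorem 6.** There is an absolute constant $C$ such that, if $G$ is $k$-orderable with $k\ge3$, then every $G$-invariant matroid satisfies
$$\gamma\le C\,\frac{\log\log k}{\log k}.$$

*Proof:* Put $\delta=\gamma/2$. We may assume that $\delta\ge2/k$ and $\delta\ge1/\log k$. Recall that $1-r\in[2\delta,1-2\delta]$.

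Choose $a\in[1-r-\delta,1-r]$ with $h'(a)\le1/\delta$, and put $b=a+\delta$. Then $\delta\le a$ and $b<1$. Since $\alpha$ and $\beta$ are $1$-Lipschitz, $\alpha(a)\ge\delta$ and $\beta(b)\ge\delta$.

Join $i$ and $j$ when $I_{ij}(a)>1/(\delta k)$. This graph is $G$-invariant, and its degree is at most $k$ by (2). Take the order from Definition 5, and let $S_i$ be the set of neighbors that follow $i$. Choose $o$ with $(o,R_o)$ in the distinguished orbit, and put
$$u=\mathbb Ef_o(A_a\setminus R_o),\qquad v=\mathbb E\big[1-f_o(A_b\cup S_o)\big].$$
An element of $G$ that carries $(o,R_o)$ to $(i,R_i)$ also carries $S_o$ to $S_i$. Lemma 3 therefore gives $\alpha(a)\le u+1/k$ and $\beta(b)\le v+1/k$. Hence $u,v\ge\delta/2$.

Every non-neighbor of $o$ has influence at most $1/(\delta k)$, and the influences sum to at most $1/\delta$. By Lemma 4,
$$\frac{\delta^4}{16}\le\frac1\delta(\delta k)^{-\delta/2}.$$
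Thus $k^{\delta/2}\le16\delta^{-6}\le16(\log k)^6$. Taking logarithms completes the proof. ∎

Let $\Delta$ be a connected component of a $G$-invariant graph of degree at most $k$, with $G$ transitive. The setwise stabilizer of $\Delta$ induces a transitive permutation group $X$ on $\Delta$, which we call the *component group*. We have
$$|\Delta|\text{ divides }N,\qquad |X_v|\text{ has no prime factor above }k\quad(v\in\Delta).\tag{5}$$
The first statement holds because $G$ permutes the components transitively. For the second, an automorphism of prime order above $k$ that fixes a vertex must fix its neighbors, and hence all of $\Delta$.

**Proposition 7.** Let $G$ be transitive and $k\ge3$. Suppose that, for every $G$-invariant graph of degree at most $k$, the component group has a regular subgroup $Y$ whose order has only prime factors above $k^{2k}$. Then $G$ is $k$-orderable.

*Proof:* Fix $o\in\Delta$ and identify $y\in Y$ with $y(o)$. If $J$ is the set of neighbors of the identity, then the neighbors of $y$ are $yJ$.

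The group $Y$ has odd order, so it is solvable [18]. Take a series $Y=Y_0\triangleright Y_1\triangleright\dots\triangleright Y_n=1$ and surjections $\chi_s:Y_s\to\mathbb Z/\ell_s\mathbb Z$ with kernel $Y_{s+1}$, where each $\ell_s>k^{2k}$ is prime. Put $J_s=J\cap(Y_s\setminus Y_{s+1})$.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le t\le k^{2k}$ such that every $t\chi_s(j)/\ell_s$ with $j\in J_s$ is within $1/k^2$ of an integer. Replace $\chi_s$ by $t\chi_s$, which has the same kernel. Each $\chi_s(j)$ with $j\in J_s$ now has an integer representative $c_j$ satisfying $0<|c_j|\le\ell_s/k^2$.

Choose a representative $z$ of every left coset of $Y_s$. Give $y\in zY_s$ the digit
$$d_s(y)=\chi_s(z^{-1}y)\in\{0,\dots,\ell_s-1\}.$$
The digits $d_0(y),\dots,d_{s-1}(y)$ determine $yY_s$, so ordering the digit strings lexicographically gives a total order on $Y$.

For $j\in J_s$, the elements $y$ and $yj$ agree in all digits before $s$, and $d_s(yj)\equiv d_s(y)+c_j\pmod{\ell_s}$. This addition wraps around for a fraction $|c_j|/\ell_s\le1/k^2$ of the elements $y$. Otherwise, $yj$ precedes $y$ exactly when $c_j<0$.

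Consequently, outside a fraction $1/k$ of $Y$, the earlier neighbors of $y$ are $yR$, where $R=\{j:c_j<0\}$. Each $y$ is induced by an element of $G$, so the pairs $(y,yR)$ lie in one $G$-orbit. Finally, transport the order to the other components by elements of $G$, and list the components one after another. ∎

### C. Expanding Groups

Write $\bar I$ for a set of vertices $I$ together with all its neighbors. Call a transitive group *$w$-expanding* if it preserves a graph of degree less than $w$ in which $|\bar I|\ge\min\{2|I|,N/2\}$ for every $I$.

**Proposition 8.** If $G$ is $w$-expanding with $w\ge2$, then some $G$-invariant matroid has $\gamma\ge16^{-w}/w$.

*Proof:* If $N\le\max\{2w,8\}$, use the repetition code. Otherwise, let $I(B)$ be the set of vertices $i$ with $\overline{\{i\}}\subseteq B$, and put $d(B)=|B|-|I(B)|$. The function $d$ is submodular, because the indicator that $B$ contains a fixed set is supermodular. Since $\overline{I(B)}\subseteq B$, we have $d(B)\ge|B|/2$ whenever $|B|<N/2$.

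Put $K=\lfloor N/8\rfloor$ and define
$$\operatorname{rk}(A)=\min\Big(\{K\}\cup\{d(B):A\subseteq B,\ |B|<N/2\}\Big).$$
This function is $G$-invariant, integer-valued, and non-decreasing, with $0\le\operatorname{rk}(A)\le|A|$.

To check submodularity, consider sets $A$ and $A'$. If either has rank $K$, the inequality follows from monotonicity. Otherwise their ranks are attained by sets $B$ and $B'$ of size less than $2K\le N/4$. Then $B\cup B'$ and $B\cap B'$ are admissible for $A\cup A'$ and $A\cap A'$, and submodularity of $d$ applies.

The rate is $K/N\ge1/16$. The set $B=\overline{\{i\}}$ satisfies $\operatorname{rk}(B)\le d(B)<|B|\le w$. Apply Proposition 2b). ∎

**Lemma 9.** For every $m$ there is a $w$ with the following property. If $|G_o|\le m$ and $G$ has a transitive subgroup $M\cong T^s$, with $T$ non-abelian simple and $s\le m$, then $G$ is $w$-expanding.

*Proof:* All non-abelian finite simple groups have Cayley graphs with uniformly bounded degree and uniformly positive spectral gap [19], [20]. Taking Cartesian powers gives the same for $M$, with constants depending on $m$. A ball of bounded radius is therefore a symmetric set $\Sigma\subseteq M$, of size bounded in terms of $m$, such that
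$$|Z\Sigma|\ge\min\{2|Z|,|M|/2\}\qquad\text{for all }Z\subseteq M.$$
Join $g(o)$ to $g\sigma(o)$, when they are distinct, for all $g\in G$ and $\sigma\in\Sigma$. This graph is $G$-invariant and has degree at most $m|\Sigma|$. Given $I\subseteq\Omega$, the set $Z=\{g\in M:g(o)\in I\}$ has the same density as $I$. Since $Z\Sigma(o)\subseteq\bar I$, the required expansion follows. ∎

## IV. Applications

### A. Group Codes and Solvable Groups

**Theorem 10.** Let $G$ be transitive, and suppose every prime factor of $|G|$ is at least $P\ge17$. Then every $G$-invariant matroid satisfies
$$\gamma\le C'\,\frac{\log\log\log P}{\log\log P},\tag{6}$$
where $C'$ is an absolute constant.

*Proof:* We may assume that $P$ is large. Put $k=\lfloor\log P/(2\log\log P)\rfloor$, so that $k\ge3$ and $k^{2k}<P$. The order of a component group divides $|G|$. By (5), its stabilizers are trivial, so it is regular. Apply Proposition 7 and Theorem 6. ∎

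**Corollary 11.**

a) Let $G$ be transitive, and suppose every prime factor of $N$ is at least $P\ge17$. If $G$ is regular, or $G$ is solvable, or $N$ is a prime power, then (6) holds for every $G$-invariant matroid.

b) Let $G_n$ be non-trivial finite groups and $\mathbb F_n$ finite fields. The gap tends to zero for every sequence of left ideals in $\mathbb F_n[G_n]$ if and only if the least prime factor of $|G_n|$ tends to infinity.

*Proof:* If $G$ is regular, then $|G|=N$. In the other two cases, take a Hall or Sylow subgroup for the primes dividing $N$. Its index is coprime to $N=|G:G_o|$, so it is transitive, and Theorem 10 applies to it. This proves a) and the sufficiency in b).

If a prime $\ell$ divides $|G_n|$, then $G_n$ has a subgroup of order $\ell$. The words that are constant on its left cosets form a left ideal. Its gap is at least $1/(4\ell)$ by Proposition 2a). ∎

For example, let $\ell$ be an odd prime. The binary group algebra of the Heisenberg group of order $\ell^3$ is semisimple, and its simple modules have dimension below $\ell^2$. As $\ell\to\infty$, its left ideals therefore approach every rate in $(0,1)$, and every such sequence achieves capacity. Corollary 11 applies equally when the characteristic divides the group order.

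### B. Arbitrary Transitive Codes

Call an integer an *$m$-obstruction* if it is a prime that is at most $m$, or the index of a proper subgroup of order at most $m$ in a non-abelian finite simple group. Let $\Gamma(N)$ be the largest gap of a transitive matroid on $N$ positions.

**Lemma 12.** For every $k\ge3$ there is an $m$ with the following property. Let $X$ be a transitive group of automorphisms of a connected graph of degree at most $k$ on a finite set $\Delta$. If no $m$-obstruction divides $|\Delta|$, then $X$ has a regular subgroup.

*Proof:* See the Appendix. ∎

**Theorem 13.** Let $N_n\ge2$ be integers. Then $\Gamma(N_n)\to0$ if and only if, for every $m$, there are only finitely many $n$ for which an $m$-obstruction divides $N_n$.

*Proof:* Assume the divisibility condition and fix $k\ge3$. Take $m\ge k^{2k}$ large enough for Lemma 12, and let $n$ be such that no $m$-obstruction divides $N_n$. Consider any transitive group of degree $N_n$ and any invariant graph of degree at most $k$. By (5) and Lemma 12, the component group has a regular subgroup. Its order divides $N_n$, so its prime factors exceed $k^{2k}$. Proposition 7 and Theorem 6 give
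$$\limsup_n\Gamma(N_n)\le C\,\frac{\log\log k}{\log k}.$$
Now let $k\to\infty$.

Conversely, suppose an $m$-obstruction $D$ divides $N$. There is a transitive matroid on $D$ positions whose gap is at least a positive constant depending only on $m$. For a prime $D\le m$, this follows from Proposition 2a). For $D=|T:H|$, apply Lemma 9 and Proposition 8 to the action of $T$ on $T/H$. The direct sum of $N/D$ copies is transitive and has the same rate and EXIT function. ∎

This proves the theorem stated in the introduction.

**Corollary 14.** Fix $\varepsilon>0$. Among the integers with no prime factor below $P$, the relative upper density of those with $\Gamma(N)>\varepsilon$ tends to zero as $P\to\infty$.

*Proof:* By the preceding proof, there is an $m$ such that every $N$ with $\Gamma(N)>\varepsilon$ is divisible by an $m$-obstruction. Each non-abelian simple group $T$ contributes at most $m$ obstructions, all at least $|T|/m$. The order formulas for the finite simple groups give $\sum_T1/|T|<\infty$, where $T$ ranges over the non-abelian ones. Thus $\sum_D1/D$ converges, where $D$ ranges over the $m$-obstructions.

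Among the integers with no prime factor below $P$, the multiples of $D$ have relative density at most $1/D$, and there are none if $D<P$. Convergence of the series permits a union bound for upper density. The density in question is therefore at most $\sum_{D\ge P}1/D$, which tends to zero. ∎

### C. Codes with Primitive Groups

A transitive group is *primitive* if it preserves no non-trivial partition of $\Omega$. This property lies between transitivity and double transitivity. Recall that the *socle* is the product of the minimal normal subgroups.

**Theorem 15.** Let $G_n$ be primitive groups of degrees $N_n\to\infty$. The following statements are equivalent.

S1: Every sequence of $G_n$-invariant matroids has gap tending to zero.

S2: No subsequence of the $G_n$ has both non-abelian socles and point stabilizers of bounded order.

*Proof:* Assume S2 and fix $k\ge3$. If $G_n$ preserves no graph of degree between $1$ and $k$, then it is $k$-orderable.

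For the remaining $n$, a point stabilizer has an orbit of length at most $k$ on the other positions. The Sims conjecture, proved in [21], then bounds the order of the stabilizer by a function $s(k)$. By S2, for large such $n$ the socle is abelian. It is then a regular subgroup of prime power order $\ell^d$ and an irreducible module for the stabilizer. Hence $d\le s(k)$ and $\ell\ge N_n^{1/s(k)}\to\infty$. Theorem 10, applied to the socle, shows that the gaps tend to zero along these $n$.

Thus $\limsup\gamma_n\le C\log\log k/\log k$ for every $k$, which is S1.

Conversely, let $G$ be primitive with non-abelian socle and $|G_o|\le m$. It has a minimal normal subgroup $M\cong T^s$ with $T$ non-abelian simple, and $M$ is transitive. Since $G=G_oM$, the stabilizer permutes the $s$ factors transitively, so $s\le m$. Lemma 9 and Proposition 8 give an invariant matroid whose gap is bounded below in terms of $m$. ∎

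In particular, codes with solvable primitive groups and growing blocklengths achieve capacity. The exception in S2 does occur for linear codes.

**Proposition 16.** There is a sequence of binary linear codes with primitive permutation groups, blocklengths tending to infinity, and rates converging in $(0,1)$, which does not achieve capacity.

*Proof:* Let $q\equiv1\pmod{240}$ be prime. The group $G=\mathrm{PSL}_2(q)$ has a maximal subgroup $A_5$ and a cyclic subgroup $Z$ of order $120$ [22, Section II.8]. Let $G$ act on the $N=|G|/60$ cosets of $A_5$. Take one orbit of $Z$ and all its images under $G$ as parity checks.

There are at most $|G|/120=N/2$ checks, so $r\ge1/2$. Each has weight at most $120$, so Proposition 2b) gives $\gamma\ge2^{-120}/120$. Let $q\to\infty$ along a subsequence on which the rates converge. ∎

## V. Discussion

### A. Comparison with Stabilizer Criteria

If all orbits of $G_o$ on $\Omega\setminus\{o\}$ are longer than $k$, then $G$ is $k$-orderable. Theorem 6 thus contains the capacity criteria of [2] and [5], at the cost of a factor $\log\log k$ in the bound. Those criteria show that no position is influential by symmetry alone. Theorem 6 also applies to regular groups, where the stabilizer places no constraint on the influences.

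### B. Conditions of Theorem 13

Obstructions of the second kind occur at blocklengths without small prime factors. By Dirichlet's theorem on primes in progressions, there is a prime $q\ge P$ with $q\equiv5\pmod{72}$ and $q\equiv2\pmod\ell$ for all primes $5\le\ell<P$. Then
$$|\mathrm{PSL}_2(q):A_4|=q(q^2-1)/24$$
is a $12$-obstruction with no prime factor below $P$.

We do not claim that the matroids of Proposition 8 come from linear codes. It remains open whether all transitive *linear* codes of these lengths achieve capacity. By Theorem 13, a proof would need more than the matroid axioms. It is also open whether orderability is necessary for a general sequence of groups to force capacity for all matroids.

### C. Block-MAP Decoding

The block erasure probability is at most $N/d_{\min}$ times the bit erasure probability [2]. Our positive results therefore extend to block-MAP decoding for codes whose relative minimum distance is bounded below. Some additional condition is needed. A direct sum of $\ell^a$ copies of a non-zero cyclic code of prime length $\ell$ satisfies Corollary 11a), but its block erasure probability at any $p>0$ tends to one as $a\to\infty$.

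## VI. Conclusion

At almost all blocklengths without small prime factors, transitivity alone brings a linear code close to capacity under bit-MAP erasure decoding. For matroids, the sequences of lengths with this property are characterized exactly, as are the sequences of primitive groups that force capacity. The proofs replace the equality of influences by an order in which almost every symbol has the same past.

## Appendix: Proof of Lemma 12

Here "bounded" means bounded in terms of $k$ alone. Let $\pi$ be the set of primes up to $k$, and assume $m\ge\max\{2k,71\}$. By (5) and the hypothesis, every $X_v$ is a Hall $\pi$-subgroup of $X$, and no prime in $(k,m]$ divides $|X|$.

If every composition factor of $X$ is a $\pi$-group or a $\pi'$-group, then $X$ has a Hall $\pi'$-subgroup [23, Chapter 3]. It has order $|\Delta|$ and meets every stabilizer trivially, so it is regular.

Otherwise, $X$ has a chief factor $L/K\cong T^s$, where $T$ is non-abelian simple and $|T|$ has a prime factor above $m$. Let $\varphi:L\to T$ be the projection onto one factor, and put $D_v=\varphi(L\cap X_v)$. These subgroups have three properties.

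1. Each $D_v$ is a Hall $\pi$-subgroup of $T$, because $L$ is normal in $X$.
2. The family $\{D_v\}$ is closed under conjugation in $T$.
3. If $u$ and $v$ are adj, then $|D_v:D_u\cap D_v|\le k$. (Here "adj" means adjacent in the graph.)

The index $|T:D_v|$ exceeds one and divides $|\Delta|$. It therefore suffices to show that $|D_v|$ is bounded: for large $m$, this index would be an $m$-obstruction.

Choose a prime $\ell_0\in(k,2k]$. It does not divide $|T|$. Since $|T|$ has a prime factor above $m$, the group $T$ is not alternating, sporadic, or the Tits group. By the classification, it is of Lie type over some $\mathbb F_q$. Classical groups of large rank have order divisible by $q(q^{\ell_0-1}-1)$, and hence by $\ell_0$. So the rank of $T$ is bounded. Let $c$ be the characteristic. We use standard facts about these groups from [24].

**Case 1: $c\le k$.** If $q$ is bounded, so is $|T|$. Suppose that $q$ is large in terms of $k$.

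When $\pi$ contains the characteristic, a Hall $\pi$-subgroup of a group of Lie type is either parabolic or contained in a Borel subgroup [25, Section 8]. Up to a bounded factor, $q-1$ divides the order of a Borel subgroup. Since $c$ is bounded, Zsigmondy's theorem shows that the largest prime factor of $q-1$ tends to infinity with $q$. Thus no parabolic subgroup is a $\pi$-group.

Each $D_v$ therefore lies in a Borel subgroup. It has a unique Sylow $c$-subgroup $W_v$, which is a Sylow subgroup of $T$. For adjacent $u$ and $v$, property 3 gives $|W_v:W_u\cap W_v|\le k$. By the Bruhat decomposition, distinct Sylow $c$-subgroups of $T$ meet in a subgroup of index at least $q$. Hence $W_u=W_v$. By connectedness all the $W_v$ coincide, and property 2 makes this subgroup normal in $T$. This is a contradiction.

**Case 2: $c>k$.** Embed $T$ in $\mathrm{GL}_n(\overline{\mathbb F}_c)$ with $n$ bounded. By Jordan's theorem in coprime characteristic, a finite subgroup of order prime to $c$ has an abelian normal subgroup of index at most $j$, where $j$ depends only on $n$ [26, Theorem 0.2]. Choose such a subgroup $B_v$ of each $D_v$.

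Fix $\ell\in\pi$ and put $e=(kj)!$. Let $u$ and $v$ be equal or adjacent, and let $Q\le D_v$ and $Q'\le D_u$ be Sylow $\ell$-subgroups. Since $|D_v:D_v\cap B_u|\le kj$, every $x\in Q$ satisfies $x^e\in B_u$. The $\ell$-elements of $B_u$ form a normal $\ell$-subgroup of $D_u$, which lies in $Q'$. Thus
$$x^e\in B_u\cap Q'\qquad\text{for all }x\in Q.\tag{7}$$

Let $Z_i(Q)$ be the centralizer in $T$ of $\{x^{e^i}:x\in Q\}$. The corresponding centralizers in the matrix algebra form an increasing chain of non-zero subspaces. Hence $Z_i(Q)=Z_{i+1}(Q)$ for some $1\le i\le n^2$. All Sylow $\ell$-subgroups of $T$ are conjugate, so one $i$ works for all of them. By (7),
$$Z_i(Q')\subseteq Z_{i+1}(Q)=Z_i(Q).$$
By symmetry and connectedness, $Z_i(Q)$ is the same subgroup $Z$ for every $v$ and every Sylow $\ell$-subgroup $Q$ of $D_v$. Property 2 makes $Z$ normal in $T$. So $Z$ is trivial or equal to $T$, and in either case its center is trivial.

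By (7) with $u=v$, the powers $x^{e^i}$ with $x\in Q$ lie in the abelian group $B_v$. They therefore belong to $Z$, and they are central in $Z$ by its definition. Hence they are all trivial.

The group $B_v\cap Q$ is diagonalizable and has exponent dividing $e^i$, so its order is at most $e^{in}$. It follows that $|Q|\le je^{n^3}$. This holds for every $\ell\in\pi$, so $|D_v|$ is bounded. ∎
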